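# Volatility Amplification under Risk Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much a dynamic risk constraint can *increase* the volatility of a CRRA trader's optimal wealth, measured by the square root of the expected realized variance. The constraint is a constant limit on projected relative risk with convex acceptance sets, such as a VaR or TVaR limit. Over all horizons and all Brownian markets with bounded market price of risk, the supremum of the amplification is exactly $(\sqrt\gamma+\sqrt{\gamma-1})^2$ for relative risk aversion $\gamma\ge1$, and it is infinite for $\gamma<1$. It depends neither on the risk measure nor on the limit. We also find the exact supremum over markets whose terminal mean–variance tradeoff is deterministic. There the order is reversed, and only traders with $\gamma>1$ can be made more volatile. Finally, let $\gamma\ne1$ and take finitely many limits, each binding at some constant Sharpe ratio. Then any bounded compliant strategies on an initial period agree, with probability close to one, with the optimal ones in a suitable continuation of the market.

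**JEL classification:** G11, G28
**Mathematics Subject Classification (2020):** 91G10, 91G70, 60H30
**Keywords:** BSDE, CRRA preferences, fund separation, hedging demand, risk constraints, sharp bounds.

## 1 Introduction

A limit on projected risk acts on a trader in two ways. It cuts her position whenever it binds. It also changes the value of her future investment opportunities, and hence the position with which she hedges them. This second effect operates even while the limit is slack, and it can have either sign. This paper determines how far it can outweigh the first.

**Existing Research:** Basak and Shapiro [2] found that a VaR limit on terminal wealth can increase risk taking. Cuoco, He and Isaenko [4] showed, with constant market coefficients, that a dynamically re-evaluated limit lowers exposure. Pirvu and Žitković [13] obtained a scaled-down Merton portfolio for growth maximizers, and Redeker and Wunderlich [14] report numerically that dynamic limits reduce risk. Armstrong, Brigo and Tse [1] determine when such limits restrain a trader with limited liability.

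Moreno-Bromberg, Pirvu and Réveillac [9] solved the CRRA problem for random coefficients by the BSDE method of [6]. For distortion risk measures they showed that the optimum combines the bond, the Merton fund and a third fund used for hedging. From their simulations they concluded that risk constraints curb gambling.

The work closest to ours is that of Leippold, Trojani and Vanini [8]. By perturbation methods they showed that anticipation of a VaR limit changes hedging demand and can raise exposure in some states. This mechanism is their discovery. We know of no earlier result that determines its largest possible size.

**Our Contribution:** We measure gambling by the expected realized variance of log-wealth over the whole horizon, so increases in some states are netted against cuts in others. We call a market *myopic* if its integrated squared Sharpe ratio is deterministic. An unconstrained CRRA trader then does not hedge, so all hedging is caused by the limit. For convex limits (Assumption 2.1), the supremum over horizons and markets of the ratio of constrained to unconstrained volatility is as follows.

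| | $\gamma<1$ | $\gamma=1$ | $\gamma>1$ |
|---|---|---|---|
| all markets | $\infty$ | $1$ | $(\sqrt\gamma+\sqrt{\gamma-1})^2$ |
| myopic markets, $\kappa>0$ | $1$ | $1$ | $\gamma+\sqrt{(\gamma-1)(\gamma-1+\kappa^2)}$ |
| myopic markets, $\kappa=0$ | $1$ | $1$ | $1$ |

Here $\kappa\in[0,1]$ is the supremum, over Sharpe ratios, of the fraction of the Merton position that the limit removes. The upper bounds allow incomplete markets with any number of stocks. Complete markets with one stock approach them.

We prove three further results for myopic markets: a sharp tail bound on the excess variance when $\gamma<1$; an explicit condition that excludes amplification when $\gamma>1$ and $\kappa<1$; and the arbitrariness of the third fund across finitely many limits.

The upper bounds come from an energy identity. For the lower bounds we run the value processes of several traders forward with prescribed volatilities, as is done for one trader in the theory of forward performance [11]. We then build a single continuation of the market that delivers all the resulting values exactly.

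Section 2 sets up the problem. Section 3 treats general markets and Section 4 myopic ones. Section 5 evaluates the constants for VaR. Standard BSDE arguments are collected in the appendix.

## 2 Model Description and Problem Formulation

### 2.1 The financial market

The interest rate $r\ge0$ is fixed. A *market* consists of a finite horizon $T$, an $m$-dimensional Brownian motion $W$ with its augmented filtration, and $n\le m$ stocks. The stock prices are Itô processes with predictable excess returns $\mu$ and a predictable volatility matrix $\sigma$ of rank $n$. We require the market price of risk
$$\theta=\sigma'(\sigma\sigma')^{-1}\mu$$
to be bounded. The bound may depend on the market.

A market is *scalar* if $n=m=1$ and $\sigma=1$. It is *myopic* if
$$\Lambda:=\int_0^T|\theta_t|^2\,dt$$
is deterministic, a condition familiar from mean–variance hedging [12]. The process $\theta$ itself may be random.

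### 2.2 Trading strategies and wealth

We describe portfolio proportions $\zeta$ by the exposure $\pi=\sigma'\zeta$. A *strategy* is thus a predictable process with $\pi_t\in H_t:=\operatorname{Im}\sigma_t'$ and
$$\|\pi\|^2:=\mathbb E\int_0^T|\pi_t|^2\,dt<\infty .$$
Wealth follows $dX/X=(r+\pi\cdot\theta)\,dt+\pi\cdot dW$ with $X_0>0$. Hence $\|\pi\|^2=\mathbb E\langle\log X\rangle_T$. For a stopping time $\varrho$ we write $\|\pi\|_\varrho=\|\pi\mathbf 1_{(\varrho,T]}\|$.

### 2.3 The risk constraints

As in [9, Section 4], projected risk is a function $f$ of the portfolio's excess return and volatility. Given a constant limit $K$, put
$$C(\theta)=\{\pi\in\mathbb R^m: f(\pi\cdot\theta,|\pi|)\le K\},\qquad \mathcal A^K_t=C(\theta_t)\cap H_t,\qquad \mathcal A^\infty_t=H_t .$$
The following assumption is in force throughout.

**Assumption 2.1.** *The function $f:\mathbb R\times[0,\infty)\to\mathbb R$ is continuous, $f(0,0)<K<\sup f$, and every set $C(\theta)$ is convex.*

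Let $\tau>0$ be the measurement horizon, $\Phi$ the standard normal distribution function, and $z_\alpha=\Phi^{-1}(1-\alpha)$ with $0<\alpha\le\frac12$. The main examples are
$$f_{\rm VaR}(\zeta_\mu,\zeta_\sigma)=1-e^{(r+\zeta_\mu-\zeta_\sigma^2/2)\tau-z_\alpha\zeta_\sigma\sqrt\tau},\qquad 
f_{\rm TVaR}(\zeta_\mu,\zeta_\sigma)=1-\tfrac1\alpha e^{(r+\zeta_\mu)\tau}\,\Phi(-z_\alpha-\zeta_\sigma\sqrt\tau),$$
and limited expected loss, which is $f_{\rm TVaR}(0,\zeta_\sigma)$. In each case $\log(1-f)$ is concave in $\pi$, and Assumption 2.1 holds for $0<K<1$.

### 2.4 The optimization problem

Fix $p<1$ and put $\gamma=1-p$. Let $U_p(x)=x^p/p$, with $U_0=\log$. For $i\in\{K,\infty\}$, let $\pi^i$ maximize $\mathbb E\,U_p(X_T)$ among strategies with values in $\mathcal A^i$. Our problem is to compute
$$\Gamma=\sup_{\text{markets}}\frac{\|\pi^K\|}{\|\pi^\infty\|},\qquad \Gamma_0=\sup_{\text{myopic markets}}\frac{\|\pi^K\|}{\|\pi^\infty\|},$$
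where markets with $\theta\equiv0$ are excluded.

For $\lambda\ge0$, working in dimension one, let
$$\kappa(\lambda)=\min\{u\in[0,1]:(1-u)\lambda/\gamma\in C(\lambda)\},\qquad \kappa=\sup_{\lambda}\kappa(\lambda).$$
The set $C(\theta)$ is closed, convex and invariant under orthogonal maps fixing $\theta$. So the point of $\gamma C(\theta)$ nearest to $\theta$ is a multiple of $\theta$, and
$$\operatorname{Proj}(\theta_t,\gamma\mathcal A^K_t)=(1-\kappa(|\theta_t|))\,\theta_t. \tag{2.1}$$

Since $f(0,0)<K$, we have $\kappa(\lambda)=0$ for small $\lambda$. A small constant $\theta$ therefore gives $\Gamma\ge\Gamma_0\ge1$. If $p=0$, the trader minimizes $\|\pi-\theta\|$, and (2.1) gives $\Gamma=\Gamma_0=1$. All arguments below concern $p\neq0$.

## 3 Analysis

Put $\beta=\gamma/p$, so that $1+\beta=1/p$. For $i\in\{K,\infty\}$ consider
$$dy^i_t=-g^i(t,Z^i_t)\,dt+2\beta Z^i_t\cdot dW_t, \tag{3.1}$$
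where
$$g^i(t,z)=\beta|z|^2+|\theta_t+z|^2-\operatorname{dist}(\theta_t+z,\gamma\mathcal A^i_t)^2 .$$
Solutions are always understood to have $y^i$ bounded. By (2.1),
$$g^\infty(t,0)=|\theta_t|^2,\qquad g^K(t,0)=\big(1-\kappa(|\theta_t|)^2\big)|\theta_t|^2. \tag{3.2}$$

The next two statements are standard [3, 6, 9]. Their proofs are recalled in the appendix.

**Proposition 3.1.** *Equation (3.1) has a unique solution with $y_T^i=0$, and $\int Z^i\cdot dW$ is a BMO martingale. The optimal expected utility is $U_p(X_0e^{rT})\exp(y_0^i/(2\beta))$, which is strictly increasing in $y^i_0$. The optimal strategy is unique and satisfies*
$$\gamma\pi^i=\operatorname{Proj}(\theta+Z^i,\gamma\mathcal A^i).$$

**Lemma 3.2.** *Let $\varrho\le\varrho'\le T$ be stopping times.*

*(a) A solution of (3.1) on $[\varrho,\varrho']$ is determined by its value at $\varrho'$.*

*(b) For some $\mathbb Q\sim\mathbb P$ we have $y^i_t=\mathbb E^{\mathbb Q}[\int_t^Tg^i(s,0)\,ds\,|\,\mathcal F_t]$. In particular $y^i\ge0$.*

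*(c) Let $y$ and $y'$ be the processes $y^i$ of the scalar markets $\theta\mathbf 1_{[0,\varrho]}$ and $\theta\mathbf 1_{[0,\varrho']}$. If $\varrho'\le\varrho+\varepsilon$, then $0\le y'-y\le\varepsilon\sup\theta^2$.*

If $\theta\not\equiv0$, then (b) gives $y_0^\infty>0$, so $\pi^\infty\ne0$ and our ratios are well defined. We shall also use a consequence of (a): if the path of $\theta$ after $\varrho$ is $\mathcal F_\varrho$-measurable, then $Z^i=0$ after $\varrho$ and $y^i_\varrho=\int_\varrho^Tg^i(s,0)\,ds$.

For either trader write
$$x=\gamma\pi^i,\qquad \nu=\theta+Z-x,\qquad e=|\theta+Z|^2-|\nu|^2=|x|^2+2x\cdot\nu .$$
Since $x$ is a projection onto a convex set containing $0$, we have $x\cdot\nu\ge0$. Moreover $g(t,Z)=e+\beta|Z|^2$. Therefore
$$|x|^2\le e\le|\theta+Z|^2,\qquad \mathbb E\,y_\varrho=\mathbb E\int_\varrho^Te\,dt+\beta\|Z\|_\varrho^2. \tag{3.3}$$

Both the upper bounds and the examples are governed by the quadratic
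$$\phi(s)=s^2+\beta(s-1)^2=\gamma+\frac{(s-\gamma)^2}{p}.$$
For $p<0$ and $\delta\in[0,1]$, the set $\{\phi\ge\delta\}$ is the interval with endpoints
$$s_\pm(\delta)=\gamma\pm\sqrt{(\gamma-1)(\gamma-\delta)}>0 .$$

**Proposition 3.3.** *Let $p<0$ and $\delta\in[0,1]$. If $\mathbb E\,y^i_\varrho\ge\delta\|\theta\|_\varrho^2$, then*
$$\gamma\|\pi^i\|_\varrho\le s_+(\delta)\|\theta\|_\varrho .$$
*The hypothesis always holds for $\delta=0$. In addition, $\gamma\|\pi^\infty\|\ge s_-(0)\|\theta\|$.*

*Proof.* Put $E=\|\sqrt e\|_\varrho$. By (3.3), $\|x\|_\varrho\le E\le\|\theta\|_\varrho+\|Z\|_\varrho$. If $E\le\|\theta\|_\varrho$ we are done, because $s_+(\delta)>1$. Otherwise, since $\beta<0$,
$$\delta\|\theta\|^2_\varrho\le E^2+\beta\|Z\|^2_\varrho\le E^2+\beta(E-\|\theta\|_\varrho)^2 .$$
As $1+\beta<0$, this forces $\|\theta\|_\varrho>0$. It then reads $\phi(E/\|\theta\|_\varrho)\ge\delta$, which gives the first claim. The case $\delta=0$ applies because $y^i\ge0$.

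For the unconstrained trader, $e=|x|^2$ and $x-\theta$ is the orthogonal projection of $Z$ onto $H$. Thus $\|Z\|\ge\big|\|x\|-\|\theta\|\big|$, and
$$0\le y_0^\infty\le\|x\|^2+\beta(\|x\|-\|\theta\|)^2 .$$
This gives the last claim. ∎

We turn to the construction of extremal markets. A *block* is a scalar market in which the limit has a cost, meaning that
$$a:=y_0^\infty\quad\text{and}\quad v:=y_0^\infty-y_0^K\quad\text{satisfy}\quad 0<v\le a .$$
A constant $\theta=\lambda_1>0$ with $\kappa(\lambda_1)>0$ is a block, with $v/a=\kappa(\lambda_1)^2$. The next lemma covers $\kappa=0$ as well.

**Lemma 3.4.** *A block exists.*

*Proof.* By Assumption 2.1 there are $\lambda\in\mathbb R$ and $s>0$ with $f(\lambda s,s)>K$. Put $z=\gamma s-\lambda$ and $\varrho=1\wedge\inf\{t:|W_t|=1\}$. On $[0,\varrho]$ define
$$y_t=c-(\beta z^2+\gamma^2s^2)t+2\beta zW_t,$$
with the constant $c$ so large that $y_\varrho\ge0$. Let $\theta$ equal $\lambda$ on $[0,\varrho]$, $1$ on $(\varrho,\varrho+y_\varrho]$, and $0$ from then until a deterministic horizon.

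By Lemma 3.2(a), $(y^\infty,Z^\infty)=(y,z)$ on $[0,\varrho]$. There $\pi^\infty=s\notin C(\lambda)$, so $\pi^K\ne\pi^\infty$. Uniqueness of the unconstrained optimum gives $y^K_0<y^\infty_0$. ∎

The following lemma prescribes the continuation values of both traders at once.

**Lemma 3.5.** *Fix a block and a number $\lambda_0>0$ with $\kappa(\lambda_0)=0$. Let a bounded scalar $\theta$ be given up to a bounded stopping time $\varrho$. Let $\xi,\eta$ be bounded and $\mathcal F_\varrho$-measurable, with*
$$0\le\xi-\eta\le v\,(\xi/a-1). \tag{3.4}$$
*Then $\theta$ extends to a scalar market in which*
$$y^\infty_\varrho=\xi,\qquad y^K_\varrho=\eta,\qquad \int_\varrho^T\theta_t^2\,dt\le c\,\xi,$$
*where $c$ depends only on the block.*

*If the block is a constant $\lambda_1$, the extension is $\mathcal F_\varrho$-measurable and $\int_\varrho^T\theta^2dt=\xi$. It then equals $\lambda_1$ for a time $(\xi-\eta)/(\kappa(\lambda_1)\lambda_1)^2$, and $\lambda_0$ or $0$ otherwise.*

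*Proof.* Let $\ell$ be the horizon of the block. Concatenate copies of the block, each driven by the Brownian increments of its own period, to obtain $\bar\theta$ on $[0,\infty)$. Let $F^i(u)$ be the value of $y_0^i$ in the market $\bar\theta\mathbf 1_{[0,u]}$. By Lemma 3.2(c), $F^i$ is nondecreasing and continuous. The drivers do not depend on $y$, so solutions on successive blocks can be joined after adding constants. Hence
$$F^\infty(j\ell)=ja,\qquad (F^\infty-F^K)(j\ell)=jv,\qquad j=0,1,\dots$$

Let $S$ be the first $u$ at which $(F^\infty-F^K)(u)=\xi-\eta$. It is a monotone function of $\xi-\eta$, so it is $\mathcal F_\varrho$-measurable. With $j=\lceil(\xi-\eta)/v\rceil$ we have $S\le j\ell$, and (3.4) gives $j\le\xi/a$. Therefore
$$S\le\ell\xi/a,\qquad F^\infty(S)\le\xi .$$

Define the stopping time $\varrho_1=\varrho+(\xi-F^\infty(S))/\lambda_0^2$. Put $\theta=\lambda_0$ on $(\varrho,\varrho_1]$. Next run $\bar\theta$, driven by $W_{\varrho_1+\cdot}-W_{\varrho_1}$, for $S$ units of time. Then put $\theta=0$ until a sufficiently large deterministic $T$.

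We claim that $y^i_{\varrho_1}=F^i(S)$. For an $\mathcal F_{\varrho_1}$-measurable running time with finitely many values, the corresponding identity follows from the strong Markov property and Lemma 3.2(a). To obtain it for $S$, keep $\varrho_1$ fixed, round $S$ down to a grid, and let the mesh tend to zero using Lemma 3.2(c).

Both $\varrho_1$ and $F^i(S)$ are $\mathcal F_\varrho$-measurable. So on $(\varrho,\varrho_1]$ the solution has $Z^i=0$ and driver $\lambda_0^2$. This gives
$$y^i_\varrho=\xi-F^\infty(S)+F^i(S),$$
which equals $\xi$ for $i=\infty$ and $\eta$ for $i=K$. We may take $c=1+(\ell/a)\sup\bar\theta^2$.

For a constant block, $F^\infty(u)=\lambda_1^2u$ and $(F^\infty-F^K)(u)=\kappa(\lambda_1)^2\lambda_1^2u$. The remaining assertions follow. ∎

We can now make the two traders hold prescribed multiples of the Merton position.

**Proposition 3.6.** *Fix a block, and let $s_K,s_\infty\ge0$ satisfy*
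$$0<\phi(s_\infty)-\phi(s_K)<\frac va\,\phi(s_\infty). \tag{3.5}$$
*Then there are $\lambda_0>0$ and scalar markets indexed by $N\to\infty$, with a common bound on $\theta$, in which*
$$\frac{\gamma^2\|\pi^i\|^2}{\lambda_0^2N}\longrightarrow s_i^2,\qquad i\in\{K,\infty\}.$$
*If $s_\infty=1$ and the block is constant, these markets are myopic.*

*Proof.* Choose $\lambda_0$ so small that $\lambda_0/\gamma$ and $s_K\lambda_0/\gamma$ are interior to $C(\lambda_0)$. Put
$$\varrho=N\wedge\inf\{t:|W_t|\ge N^{2/3}\}.$$
Doob's inequality gives $\mathbb P(\varrho<N)\le N^{-1/3}$. On $[0,\varrho]$ set $\theta=\lambda_0$ and
$$Z^i=(s_i-1)\lambda_0,\qquad y^i_t=\lambda_0^2\phi(s_i)(N+N^{3/4}-t)+2\beta(s_i-1)\lambda_0W_t .$$
The distance term in $g^i(t,Z^i)$ vanishes. Thus $g^i(t,Z^i)=\lambda_0^2\phi(s_i)$, and both pairs solve (3.1) on $[0,\varrho]$.

Let $D=\lambda_0^2(N+N^{3/4}-\varrho)\ge\lambda_0^2N^{3/4}$. Uniformly in $\omega$,
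$$y_\varrho^i/D=\phi(s_i)+O(N^{-1/12}).$$
By (3.5), the pair $(\xi,\eta)=(y^\infty_\varrho,y^K_\varrho)$ satisfies (3.4) for large $N$. Extend the market by Lemma 3.5. By Lemma 3.2(a), our processes are the true solutions on $[0,\varrho]$, so $\gamma\pi^i=s_i\lambda_0$ there. This interval contributes $s_i^2\lambda_0^2N(1+o(1))$ to $\gamma^2\|\pi^i\|^2$.

For the remainder, note that $\mathbb E\xi=\phi(s_\infty)\mathbb ED=o(N)$. If $p>0$, then (3.3) gives $\gamma^2\|\pi^i\|^2_\varrho\le\mathbb E\xi$. If $p<0$, Proposition 3.3 and Lemma 3.5 give $\gamma^2\|\pi^i\|_\varrho^2\le s_+(0)^2c\,\mathbb E\xi$. In both cases the remainder is $o(N)$.

Finally, if $s_\infty=1$ then $\xi=D$. With a constant block, $\Lambda=\lambda_0^2\varrho+D$ is deterministic. ∎

**Theorem 3.7.** *For every risk constraint satisfying Assumption 2.1,*
$$\Gamma=\begin{cases}\infty,&0<\gamma<1,\\[2pt] (\sqrt\gamma+\sqrt{\gamma-1})^2,&\gamma\ge1.\end{cases}$$
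*The supremum over scalar markets is the same.*

*Proof.* The case $\gamma=1$ was settled in Section 2.4. Otherwise fix a block, using Lemma 3.4.

Let $\gamma>1$. Proposition 3.3 gives
$$\Gamma\le\frac{s_+(0)}{s_-(0)}=\frac{\sqrt\gamma+\sqrt{\gamma-1}}{\sqrt\gamma-\sqrt{\gamma-1}}=(\sqrt\gamma+\sqrt{\gamma-1})^2 .$$
For $\varepsilon\in(0,1)$, the numbers $s_\infty=s_-(\varepsilon)$ and $s_K=s_+\big(\varepsilon(1-\frac v{2a})\big)$ satisfy (3.5). Hence $\Gamma\ge s_K/s_\infty$ by Proposition 3.6. Let $\varepsilon\downarrow0$.

Let $\gamma<1$. Then $\phi$ is strictly convex and $\phi(0)=\phi(2\gamma)=\beta>0$. So (3.5) holds with $s_\infty=0$ and $s_K$ slightly below $2\gamma$. The ratio in the markets of Proposition 3.6 tends to infinity. ∎

**Remark 3.8.** In these markets almost all of the variance accrues on $[0,\varrho]$, where the coefficients are constant and the limit is slack. For $\gamma<1$ the unconstrained trader holds no stock there, while the constrained trader holds nearly twice the growth-optimal position.

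## 4 Myopic Markets

In a myopic market
$$y^\infty_t=\Lambda-\int_0^t|\theta|^2ds,\qquad Z^\infty=0,\qquad \pi^\infty=\theta/\gamma .$$
In this section $Z,x,\nu$ refer to the constrained trader. Put $V=y^\infty-y^K$. Lemma 3.2(b) and (3.2) give
$$0\le V_t\le\kappa^2y_t^\infty. \tag{4.1}$$
Let $\Delta=\int_0^T(|\pi^K|^2-|\pi^\infty|^2)\,dt$ be the excess realized variance. Integrating (3.1), and writing $\mathcal E$ for the stochastic exponential, we obtain
$$\gamma^2\Delta=-V_0-2\int_0^Tx\cdot\nu\,dt+2\beta\log\mathcal E\Big(\int Z\cdot dW\Big)_T. \tag{4.2}$$

### 4.1 Sharp bounds on the excess variance

**Theorem 4.1.** *Let $0<p<1$. In every myopic market, $\mathbb E\,e^{p(1-p)\Delta/2}\le1$. Consequently $\|\pi^K\|\le\|\pi^\infty\|$ and*
$$\mathbb P(\Delta\ge h)\le e^{-p(1-p)h/2},\qquad h>0 .$$
*If $\kappa>0$, then for each $h>0$ the right-hand side is the supremum of the left-hand side over scalar myopic markets.*

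*Proof.* We have $\beta>0$ and $\gamma^2/(2\beta)=p(1-p)/2$. So (4.2) gives $e^{p(1-p)\Delta/2}\le\mathcal E(\int Z\cdot dW)_T$. Take expectations, and apply the inequalities of Jensen and Markov.

For sharpness, fix a constant block $\lambda_1$ with $\kappa_1:=\kappa(\lambda_1)>0$. Choose $\lambda_0>0$ such that $\pi\in C(\theta)$ whenever $|\theta|,|\gamma\pi|\le2\lambda_0$. Fix $\varepsilon,L>0$, and put $h'=(\gamma^2h+5\varepsilon/\kappa_1)/(2\beta)$. For small $z>0$ let
$$dO_t=-\frac{2\lambda_0z}{\varepsilon}O_t\,dt-2\beta z\,dW_t,\qquad O_0=0 .$$
Let $\varrho$ be the first time at which $t=L/z^2$, or $|O_t|=\varepsilon$, or $zW_t-z^2t/2=h'$. On $[0,\varrho]$ define
$$\theta=-\frac{\lambda_0O}{\varepsilon}-\frac z{2p},\qquad y^\infty_t=\Lambda-\int_0^t\theta^2ds,\qquad y^K=y^\infty-\varepsilon-O,$$
where $\Lambda$ is a constant.

For small $z$ we have $|\theta|,|\theta+z|\le2\lambda_0$, and so
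$$g^K(t,z)=\theta^2+2\theta z+z^2/p=\theta^2-2\lambda_0zO/\varepsilon .$$
Thus $(y^K,z)$ and $(y^\infty,0)$ solve (3.1). The difference $y^\infty_\varrho-y^K_\varrho$ lies in $[0,2\varepsilon]$, so (3.4) holds once $\Lambda$ is large. Lemma 3.5 extends $\theta$ to a myopic market in which $Z=0$ after $\varrho$.

In this market $V_0=\varepsilon$. The product $x\cdot\nu$ vanishes outside a period of length at most $2\varepsilon/(\kappa_1\lambda_1)^2$, on which it equals $\kappa_1(1-\kappa_1)\lambda_1^2$. By (4.2),
$$\gamma^2\Delta\ge-5\varepsilon/\kappa_1+2\beta(zW_\varrho-z^2\varrho/2).$$
Hence $\Delta\ge h$ whenever the third stopping rule applies.

Change time to $u=z^2t$, and let $B_u=zW_{u/z^2}$. With $b=2\lambda_0/(\varepsilon z)$,
$$O_{u/z^2}=-2\beta\Big(e^{-bu}B_u+b\int_0^ue^{-b(u-s)}(B_u-B_s)\,ds\Big).$$
For each continuous path $B$ starting at $0$, this tends to zero uniformly on $[0,L]$ as $b\to\infty$. Since $B$ is a standard Brownian motion for every $z$,
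$$\liminf_{z\downarrow0}\mathbb P(\Delta\ge h)\ge\mathbb P\Big(\max_{u\le L}(B_u-u/2)\ge h'\Big).$$
The right-hand side tends to $e^{-h'}$ as $L\to\infty$. Now let $\varepsilon\downarrow0$. ∎

**Theorem 4.2.** *If $\gamma\le1$ or $\kappa=0$, then $\Gamma_0=1$. If $\gamma>1$ and $\kappa>0$, then*
$$\Gamma_0=\gamma+\sqrt{(\gamma-1)(\gamma-1+\kappa^2)} .$$
*The supremum over scalar myopic markets is the same.*

*Proof.* The case $\gamma\le1$ follows from Theorem 4.1 and Section 2.4. If $\kappa=0$, then $V=0$ by (4.1). Thus $Z=0$, and $\pi^K=\pi^\infty$ by (2.1).

Let $\gamma>1$ and $\kappa>0$. By (4.1), $y_0^K\ge(1-\kappa^2)\|\theta\|^2$. Proposition 3.3 gives $\Gamma_0\le s_+(1-\kappa^2)$, which is the stated number.

Conversely, let $1-\kappa^2<\delta<1$, and choose a constant block $\lambda_1$ with $\kappa(\lambda_1)^2>1-\delta$. Since $\phi(1)=1$, the pair $s_\infty=1$, $s_K=s_+(\delta)$ satisfies (3.5). Proposition 3.6 gives $\Gamma_0\ge s_+(\delta)$. Let $\delta\downarrow1-\kappa^2$. ∎

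**Remark 4.3.** For $\gamma>1$, the constant $\Gamma_0$ jumps from $1$ to more than $2\gamma-1$ as soon as $\kappa$ becomes positive. The reason is that $\phi(2\gamma-1)=\phi(1)$. The position $(2\gamma-1)\theta/\gamma$ is the reflection of the Merton position in the growth-optimal one, and both make $y$ decline at the same rate.

The extremal markets have $\Lambda\to\infty$. When $\kappa<1$, a sufficiently small $\Lambda$ excludes amplification altogether.

**Theorem 4.4.** *Let $\gamma>1$ and $0<\kappa<1$. Then $\|\pi^K\|\le\|\pi^\infty\|$ in every myopic market with*
$$\Lambda\le\Lambda_0:=\frac{2\beta^2(1-\kappa)}{2(1-\kappa)+|\beta|\kappa^2}.$$

*Proof.* We may assume $\Lambda>0$. By (4.2) it suffices to show that
$$|\beta|\,\|Z\|^2\le I:=2\,\mathbb E\int_0^Tx\cdot\nu\,dt .$$

The point $(1-\kappa)\theta$ lies in the convex set $\gamma\mathcal A^K$, so $\nu\cdot(x-(1-\kappa)\theta)\ge0$. Substituting $\theta=x+\nu-Z$ gives
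$$\kappa\,x\cdot\nu\ge(1-\kappa)(|\nu|^2-\nu\cdot Z)\ge\tfrac{1-\kappa}2(|\nu|^2-|Z|^2).$$
The process $V$ has diffusion coefficient $-2\beta Z$. By the last inequality, its drift satisfies
$$2\theta\cdot Z+(1+\beta)|Z|^2-|\nu|^2\ \ge\ 2\theta\cdot Z-|\beta||Z|^2-\frac{2\kappa}{1-\kappa}\,x\cdot\nu .$$

For $\varepsilon>0$ put $q=V/(y^\infty+\varepsilon)$, which lies in $[0,\kappa^2]$ by (4.1). By Itô's formula, the drift of $V^2/(y^\infty+\varepsilon)$ is at least
$$q^2|\theta|^2+4q\,\theta\cdot Z+\Big(\frac{4\beta^2}{\Lambda+\varepsilon}-2|\beta|\kappa^2\Big)|Z|^2-\frac{4\kappa^3}{1-\kappa}\,x\cdot\nu .$$
The first two terms sum to at least $-4|Z|^2$. The process starts from a nonnegative value, ends at $0$, and has a square-integrable martingale part. Taking expectations and letting $\varepsilon\downarrow0$, we find
$$\Big(\frac{4\beta^2}\Lambda-4-2|\beta|\kappa^2\Big)\|Z\|^2\le\frac{2\kappa^3}{1-\kappa}\,I .$$
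For $\Lambda\le\Lambda_0$ the bracket is at least $2|\beta|\kappa^3/(1-\kappa)$, as required. ∎

### 4.2 The third fund

In the separation theorem of [9], the third fund is $(\sigma\sigma')^{-1}\sigma Z$. It depends on the limit through $Z$. The next result, in the spirit of Debreu's theorem on excess demand [5], shows how unrestricted this dependence is.

**Theorem 4.5.** *Let $p\ne0$, and let*
$$K_1<\dots<K_J<\sup_{\lambda>0}f(\lambda^2/\gamma,\lambda/\gamma)$$
*be limits satisfying Assumption 2.1. Take any market on $[0,T_0]$, any bounded strategies $\pi_j$ with values in $\mathcal A^{K_j}$, and any $\varepsilon>0$. Then there are a myopic extension of the market to a longer horizon and a stopping time $\varrho\le T_0$, with $\mathbb P(\varrho=T_0)>1-\varepsilon$, such that*
$$\pi^{K_j}=\pi_j\quad\text{on }[0,\varrho],\qquad j=1,\dots,J .$$

*Proof.* Write $\psi(\lambda)=f(\lambda^2/\gamma,\lambda/\gamma)$ and $K_{J+1}=\infty$. By continuity there are positive $\lambda_0,\dots,\lambda_J$ with $\psi(\lambda_0)<K_1$ and $K_l<\psi(\lambda_l)<K_{l+1}$ for $l\ge1$. Let $\kappa_j(\cdot)$ correspond to $K_j$, and put
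$$G_{jl}=\lambda_l^2\,\kappa_j(\lambda_l)^2,\qquad 1\le j,l\le J .$$
This entry is positive exactly when $j\le l$, so the matrix $G$ is invertible.

Let $\varrho$ be the first time one of the processes $|\int(\gamma\pi_j-\theta)\cdot dW|$ reaches a fixed level, capped at $T_0$. For a large level, $\mathbb P(\varrho=T_0)>1-\varepsilon$. On $[0,T_0]$ put $Z^j=(\gamma\pi_j-\theta)\mathbf 1_{[0,\varrho]}$ and
$$V^j_t=V_0^j+\int_0^t\big(g^{K_j}(s,Z^j_s)-|\theta_s|^2\big)ds-2\beta\int_0^tZ^j\cdot dW .$$
The vector process $V-V_0$ is bounded and does not depend on $V_0$. Take $V_0=cG(1,\dots,1)'$, with $c$ so large that $(u_1,\dots,u_J)'=G^{-1}V_{T_0}$ has nonnegative entries. Then take a constant $\Lambda$ so large that
$$u_0:=\lambda_0^{-2}\Big(\Lambda-\int_0^{T_0}|\theta|^2dt-\sum_{l=1}^J\lambda_l^2u_l\Big)\ge0 .$$

After $T_0$ let $\sigma=(I_n\ \,0)$. Let $\theta=(\lambda_l,0,\dots,0)'$ for $u_l$ units of time, successively for $l=0,\dots,J$. Then let $\theta=0$ until a deterministic $T$. This market is myopic, and its coefficients after $T_0$ are known at $T_0$. By (3.2),
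$$y^{K_j}_{T_0}=\sum_{l=0}^J\lambda_l^2u_l-\sum_{l=1}^JG_{jl}u_l=\Lambda-\int_0^{T_0}|\theta|^2dt-V^j_{T_0}.$$
The pair $(\Lambda-\int_0^\cdot|\theta|^2ds-V^j,\,Z^j)$ solves (3.1) on $[0,T_0]$ with this terminal value. By Lemma 3.2(a), $Z^{K_j}=Z^j$. On $[0,\varrho]$ the point $\theta+Z^j=\gamma\pi_j$ is its own projection, which proves the claim. ∎

**Remark 4.6.** Take $J=n$, and let $\pi_j$ be a small exposure to stock $j$ alone. Then $n$ traders with identical preferences, who differ only in their limits, hold $n$ different stocks on $[0,\varrho]$. Fewer than $n$ risky funds cannot serve them. In the same market, the Merton fund and the bond serve every unconstrained CRRA trader.

## 5 A numerical example

For VaR all the constants are explicit. Put $k=r\tau-\log(1-K)$ and $w=\sqrt\tau\,c\lambda/\gamma$, where $c\in(0,1]$. The fraction $c$ of the Merton position is acceptable at Sharpe ratio $\lambda$ exactly when
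$$\Big(\frac\gamma c-\frac12\Big)w^2-z_\alpha w+k\ge0 .$$
This holds for all $w>0$ if and only if $c\le4\gamma k/(z_\alpha^2+2k)$. Therefore
$$\kappa=\Big(1-\frac{4\gamma k}{z_\alpha^2+2k}\Big)^+ .$$

Take $\gamma=3$, $\alpha=0.01$, $K=0.05$ and $r=0$. Then
$$\kappa\approx0.888,\qquad\Gamma=5+2\sqrt6\approx9.90,\qquad\Gamma_0\approx5.36,\qquad\Lambda_0\approx0.357 .$$
In a myopic market with annual Sharpe ratio at most $0.4$ and a horizon of two years, this limit cannot raise expected realized variance. In suitable myopic markets with long horizons, it multiplies volatility by more than five.

## 6 Conclusions

For constant convex limits on projected relative risk, we have computed the worst-case increase in a CRRA trader's volatility, both in general and in myopic markets. The conclusion drawn in [9], that risk constraints reduce gambling, holds in expected realized variance for myopic markets and $0<p<1$. Over all markets and horizons, it fails for every such limit and every $p\ne0$.

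The constants are worst cases, approached in specially constructed markets with long horizons. They do not estimate the effect in a calibrated model. The threshold $\Lambda_0$ is sufficient, and we do not claim that it is optimal.

## Appendix A Properties of the BSDE

The drivers and the projections are predictable by [9, Theorem 3.1]. Since $\theta$ is bounded and $0\in\mathcal A^i$, there is a constant $c$ with
$$|g(t,z)|\le c(1+|z|^2),\qquad |g(t,z)-g(t,z')|\le c(1+|z|+|z'|)|z-z'| .$$
We use three known facts. A BSDE with such a driver and a bounded terminal value has a solution with $y$ bounded [7]. For any such solution, $\int Z\cdot dW$ is a BMO martingale [10]. The stochastic exponential of a continuous BMO martingale is a uniformly integrable martingale [15].

*Proof of Lemma 3.2.* For two solutions on $[\varrho,\varrho']$, write $g(t,Z)-g(t,Z')=\chi\cdot(Z-Z')$ with $|\chi|\le c(1+|Z|+|Z'|)$, and set $\chi=0$ elsewhere. Under the measure with density $\mathcal E(\frac1{2\beta}\int\chi\cdot dW)_T$, the difference of the solutions is a bounded martingale on $[\varrho,\varrho']$. This proves (a).

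The same linearization with $Z'=0$ makes $y+\int_0^\cdot g(s,0)\,ds$ a bounded martingale. This proves (b).

In (c), part (b) and (3.2) give $y=0$ and $0\le y'\le\varepsilon\sup\theta^2$ from time $\varrho$ onwards. Before $\varrho$ the two drivers agree, so there $y'-y$ is a martingale under an equivalent measure. ∎

*Proof of Proposition 3.1.* It remains to verify optimality. For a strategy $\pi$ with values in $\mathcal A^i$, put $\tilde X_t=e^{-rt}X_t$ and $R=\tilde X^pe^{y/(2\beta)}$. Itô's formula gives
$$R=R_0\,\mathcal E\Big(\int(p\pi+Z)\cdot dW\Big)\exp\Big(-\frac1{2\beta}\int\big(|\theta+Z-\gamma\pi|^2-\operatorname{dist}(\theta+Z,\gamma\mathcal A^i)^2\big)dt\Big).$$
So $R/p$ is a local supermartingale, and its drift vanishes only for the stated projection. That strategy satisfies $|\gamma\pi|\le|\theta+Z|$, so the BMO property makes its $R$ a martingale.

It suffices to show that $R/p$ is a supermartingale for each strategy with expected utility above $-\infty$. For $p>0$ this follows from nonnegativity. For $p<0$, let $M=\mathcal E(-\int\theta\cdot dW)$ and $q=-p/\gamma\in(0,1)$. Since $M\tilde X$ is a supermartingale, Hölder's inequality gives, for every stopping time $\varrho$,
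$$\mathbb E[(M_T/M_\varrho)^q\,|\,\mathcal F_\varrho]\le\mathbb E[(\tilde X_T/\tilde X_\varrho)^p\,|\,\mathcal F_\varrho]^{1-q}.$$
The left-hand side is bounded away from zero because $\theta$ is bounded. Hence $\tilde X_\varrho^p\le c\,\mathbb E[\tilde X_T^p|\mathcal F_\varrho]$ for a constant $c$. So $R$ is of class (D), and $R/p$ is a supermartingale. ∎
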